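# Explaining Linear Networks Is Already Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rate-distortion explanation is a small set of input components that keeps a classifier score nearly constant when all other components are randomised. A relevance map attempts to supply such sets for all distortion limits at once. We ask how much of the difficulty of these tasks remains when the network has no hidden layer. For one linear score on $d$ binary inputs, we give a relevance map that is exactly optimal at every distortion limit. For continuous inputs, the best map can miss the optimal rate by a factor of order $\sqrt d$, which is the worst case over all classifiers. Approximating the optimal rate within $d^{1-\alpha}$ is NP-hard even for a weighted average. For several outputs there is a sharp threshold. If four times the distortion is tolerated, the optimal rate can be attained in polynomial time. For every smaller constant, the factor $d^{1-\alpha}$ remains NP-hard.

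## 1. Introduction

Macdonald et al. (2020) give relevance maps a precise purpose. The rate-distortion function records how many input components must be fixed to keep the expected squared change of a score below a given limit. A map orders the components, and it is good if its initial segments come close to this optimum. They prove that approximating the optimum within $d^{1-\alpha}$ is NP-hard for ReLU networks, by transferring a result of Wäldchen et al. (2019) from binary to continuous inputs.

Their proof uses the ability of networks to simulate Boolean circuits. They contrast networks with interpretable models such as linear regression, and leave open whether restricted networks admit guarantees. We therefore consider the most restrictive architecture, a single affine layer, and ask whether their objective can be met there. The question has two parts, of which the first involves no computation.

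> *Q1:* Does a linear network always have a good relevance map?

> *Q2:* Can small relevant sets of a linear network be found efficiently?

The answers depend on exactly the passage from binary to continuous inputs.

> For one score and uniform binary noise, both answers are yes, with no loss at all. For uniform continuous noise, every map may lose a factor of order $\sqrt d$, and the factor $d^{1-\alpha}$ is NP-hard to achieve.

We also locate the boundaries of the hardness. With one output, it begins as soon as signal components may lie more than one standard deviation from the mean of the noise. With arbitrarily many outputs, it ends exactly when the distortion limit may be exceeded by a factor of four.

Earlier inapproximability results concern nonlinear models, such as circuits, networks and decision trees (Kozachinskiy, 2023; Bassan et al., 2026). The closest work on linear models is by Subercaseaux et al. (2025). For threshold classifiers on uniform binary inputs, they show that sorting the components is optimal, so that only the evaluation of probabilities is difficult. There the score merely has to stay on one side of a threshold, whereas distortion penalises deviations in both directions. Macdonald et al. (2022) optimise orderings numerically, but we know of no earlier bounds on the quality of the best one. Q1 is an analogue of successive refinement in information theory (Equitz & Cover, 1991) and of incremental approximation (Lin et al., 2010).

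**Notation** We write $[d]=\{1,\dots,d\}$, $[0]=\emptyset$, and $\|\cdot\|$ for the Euclidean norm. The vector of ones is $\mathbf 1_d$, the unit vectors are $\mathbf e_i$, and $\mathcal U$ denotes a uniform distribution. In computational statements all input numbers are rational.

## 2. From Linear Networks to Quadratic Forms

Let $\Phi\colon[0,1]^d\to\mathbb R^r$, let $\mathbf x\in[0,1]^d$, and draw $\mathbf n$ from a reference distribution $\mathcal V$. For $S\subseteq[d]$, let $\mathbf y$ agree with $\mathbf x$ on $S$ and with $\mathbf n$ elsewhere. The components in $S$ are called *fixed*, the others *random*. For a permutation $\pi$ of $[d]$, set

$$
\begin{aligned}
D(S)&=\tfrac12\,\mathbb E\|\Phi(\mathbf x)-\Phi(\mathbf y)\|^2,\\
R(\epsilon)&=\min\{|S|: D(S)\le\epsilon\},\\
R_\pi(\epsilon)&=\min\{k\ge0: D(\pi([k]))\le\epsilon\}.
\end{aligned}
$$

For $r=1$ these are the definitions of Macdonald et al. (2020), except that we allow $k=0$. Larger $r$ corresponds to explaining several scores together.

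**Definition 2.1.** An algorithm achieves the *factor* $\beta$ at *slack* $K\ge1$ if, given $\Phi$, $\mathbf x$ and $\epsilon>0$, it returns $S$ with $|S|\le\beta R(\epsilon)$ and $D(S)\le K\epsilon$.

Slack $1$ is the usual notion of approximation.

A *linear network* is a map $\Phi(\mathbf y)=\mathbf W\mathbf y+\mathbf b$, and $\mathbf w_i$ denotes the $i$-th column of $\mathbf W$. Scaling $\mathbf W$ multiplies all distortions by one constant, and $\mathbf b$ has no effect on them. All our examples can thus be normalised so that $\Phi$ takes values in $[0,1]^r$ and $\epsilon\le1$.

Unless stated otherwise, the components of $\mathbf n$ are independent, with known means $\mu_i$ and variances $\sigma_i^2>0$. Put

$$
\mathbf a_i=(x_i-\mu_i)\mathbf w_i,\qquad v_i=\sigma_i^2\|\mathbf w_i\|^2 .
$$

Splitting the second moment into squared mean and variance gives

$$
2D(S)=\Big\|\sum_{i\notin S}\mathbf a_i\Big\|^2+\sum_{i\notin S}v_i. \tag{1}
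$$

**Definition 2.2.** The *contrast* of $\mathbf x$ is $\kappa=\max_i\,(x_i-\mu_i)^2/\sigma_i^2$.

Thus $\|\mathbf a_i\|^2\le\kappa v_i$. Under $\mathcal U(\{0,1\}^d)$, binary signals have contrast $1$. Under $\mathcal U([0,1]^d)$, all signals have contrast at most $3$, with equality for binary signals.

## 3. The Best Relevance Ordering

### 3.1. Binary Inputs

Let $r=1$ and write $A(S)=\sum_{i\notin S}a_i$. The *balancing ordering* is built as follows, starting from $S=\emptyset$.

While a component with $a_i\ne0$ remains, append to $S$ the remaining component with the largest $a_i$ if $A(S)\ge0$, and the one with the smallest $a_i$ if $A(S)<0$. Components with $a_i=0$ come last.

The chosen value is positive in the first case and negative in the second. This is the rule behind Riemann's rearrangement theorem, and it takes $\mathcal O(d\log d)$ operations.

**Theorem 3.1.** *Let $\Phi$ be a linear network with one output, $\mathbf x\in\{0,1\}^d$ and $\mathcal V=\mathcal U(\{0,1\}^d)$. The balancing ordering satisfies $R_\pi(\epsilon)=R(\epsilon)$ for all $\epsilon\ge0$. This remains true for every distortion $\mathbb E\,\psi(\Phi(\mathbf x)-\Phi(\mathbf y))$ with $\psi$ even and convex and $\psi(0)=0$.*

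*Proof.* We have $\Phi(\mathbf x)-\Phi(\mathbf y)=\sum_{i\notin S}a_i(1+s_i)$ with independent uniform signs $s_i$. The function

$$
\varphi_S(t)=\mathbb E\,\psi\Big(t+\sum_{i\notin S}a_is_i\Big)
$$

is even and convex, hence nondecreasing in $|t|$. Moreover $D(S)=\varphi_S(A(S))$, and for $i\in S$

$$
D(S\setminus\{i\})=\tfrac12\varphi_S(A(S))+\tfrac12\varphi_S(A(S)+2a_i). \tag{2}
$$

Among the sets of size $R(\epsilon)$ with distortion at most $\epsilon$, let $S$ maximise $\sum_{i\in S}|a_i|$. Removing any $i\in S$ strictly increases the distortion. So (2) gives $|A(S)+2a_i|>|A(S)|$, that is,

$$
a_i\,(A(S)+a_i)>0\qquad\text{for all }i\in S. \tag{3}
$$

Suppose that $i\in S$ and $j\notin S$ have values of the same sign and $|a_j|>|a_i|$. For $U=S\cup\{j\}$, (3) yields

$$
(A(U)+2a_j)^2-(A(U)+2a_i)^2=4(a_j-a_i)(A(S)+a_i)>0 .
$$

Applying (2) to $U$ shows $D(U\setminus\{i\})\le D(S)$, which contradicts the choice of $S$. Components with equal values are interchangeable. We may therefore assume that $S$ consists of the $p$ largest positive and the $q$ most negative components, for some $p,q\ge0$.

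Write $A(p',q')$ for the value of $A$ on the set of this form with parameters $p',q'$. It decreases in $p'$ and increases in $q'$. The balancing ordering traces a lattice path from $(0,0)$. By (3),

$$
\begin{aligned}
A(p,q')&\le A(p,q-1)<0 &&\text{for } q'<q,\\
A(p',q)&\ge A(p-1,q)>0 &&\text{for } p'<p.
\end{aligned}
$$

Hence the path cannot leave the rectangle $[0,p]\times[0,q]$ before it reaches $(p,q)$. So $S$ is an initial segment of $\pi$. □

### 3.2. Continuous Inputs

We now determine the worst case for the continuous setting. We allow $m$ maps and use the best of them at each distortion limit, so Q1 is the case $m=1$.

**Theorem 3.2.** *Let $m\in\mathbb N$.*

1. *For every classifier, signal and reference distribution there are orderings $\pi_1,\dots,\pi_m$ with*
$$\min_j R_{\pi_j}(\epsilon)\le d^{1/(m+1)}R(\epsilon)\qquad\text{for all }\epsilon\ge0.$$
2. *Let $\mathcal V=\mathcal U([0,1]^d)$, $K\in\mathbb N$, $C=10^5$ and $d\ge(CK)^{m+1}$. There are a linear network with $m$ outputs and a signal of contrast at most $1$ such that, for any $m$ orderings, some $\epsilon$ satisfies*
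$$\min_j R_{\pi_j}(K\epsilon)>\frac{d^{1/(m+1)}}{CK}\,R(\epsilon)>0 .$$

A single map therefore loses $\Theta(\sqrt d)$ in the worst case, at every constant slack. For a constant loss, $\Theta(\log d)$ maps are necessary and sufficient.

The lower bound rests on a simple conflict. A shift of the mean score can be removed by fixing either a small group of components or a larger one. At low distortion the larger group must be fixed because of its variance. Fixing both overshoots the score.

*Proof.* For the first part, let $L=d^{1/(m+1)}$. Let $\pi_j$ begin with a set of least distortion among those of size at most $L^j$. The case $R(\epsilon)=0$ is trivial, and if $R(\epsilon)>L^m$ then $d<LR(\epsilon)$. Otherwise $L^{j-1}\le R(\epsilon)\le L^j$ for some $j\in[m]$, and $R_{\pi_j}(\epsilon)\le L^j\le LR(\epsilon)$.

For the second part, set

$$
\lambda=\frac1{300K},\qquad \ell=2m\lambda^{-(m+1)},\qquad L=\Big\lfloor\frac{\lambda d^{1/(m+1)}}4\Big\rfloor\ge2,\qquad k_j=m\ell L^j .
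$$

Output $j\in[m]$ depends on three groups of components of its own.

| Group | Size | $\mathbf a_i$ | $v_i$ |
|---|---|---|---|
| $F_j$ | $\ell$ | $\mathbf e_j/\ell$ | $1/\ell^2$ |
| $G_j$ | $k_j$ | $\mathbf e_j/k_j$ | $\lambda^j/k_j$ |
| $H_j$ | $k_{m+1}$ | $-\mathbf e_j/k_{m+1}$ | $1/k_{m+1}^2$ |

A pair $(a\mathbf e_j,v)$ is realised by the weight $\sqrt{12v}\,\mathbf e_j$ and the signal value $\frac12+a/\sqrt{12v}$. Each row has $a^2\le v$, so the contrast is at most $1$. The groups use at most $3mk_{m+1}=6m^3(L/\lambda)^{m+1}\le d$ components, because $6m^3\le4^{m+1}$. The remaining components get weight $0$ and value $\frac12$.

Let $f_j,g_j,h_j$ be the fractions of $F_j,G_j,H_j$ that $S$ leaves random. By (1),

$$
2D(S)=\sum_{j=1}^m\Big[(f_j+g_j-h_j)^2+\frac{f_j}{\ell}+\lambda^jg_j+\frac{h_j}{k_{m+1}}\Big].
$$

For $0\le p\le m$ put $\epsilon_p=\frac32\lambda^{p+1}$. The set $\bigcup_{j\le p}G_j\cup\bigcup_{j>p}F_j$ has size at most $k_0+\dots+k_p\le2k_p$. It makes all the squares vanish, so it has $2D\le2m/\ell+\sum_{j>p}\lambda^j\le2\epsilon_p$. Since $2D(\emptyset)\ge1$, we obtain $1\le R(\epsilon_p)\le2k_p$.

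Say that $S$ *serves* $p$ if $|S|\le k_{p+1}/10$ and $D(S)\le K\epsilon_p$. Such a set has $2D(S)\le\lambda^p/100$. For all $j$ it therefore has $|f_j+g_j-h_j|\le0.1$, and its size forces $h_j\ge0.9$. Consequently:

- For $j\le p$, the distortion bound gives $g_j\le0.01$, and so $f_j\ge0.79$.
- For $j>p$, the size bound gives $g_j\ge0.9$, and so $f_j\le0.2$.

If two sets serve $p<p'$ respectively, then taking $j=p'$ shows that neither contains the other. The initial segments of one ordering thus serve at most one of the $m+1$ values. For a value $p$ served by none of the orderings,

$$
\min_jR_{\pi_j}(K\epsilon_p)>\frac{k_{p+1}}{10}\ge\frac L{20}R(\epsilon_p)\ge\frac{d^{1/(m+1)}}{CK}R(\epsilon_p).\qquad\square
$$

## 4. Computational Complexity

### 4.1. A Single Output

We turn to Q2, where only one distortion limit has to be met.

**Theorem 4.1.** *Consider linear networks with one output and $\mathcal V=\mathcal U([0,1]^d)$.*

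1. *For signals of contrast at most $1$, a set with $D(S)\le\epsilon$ and $|S|\le R(\epsilon)+2$ can be found in polynomial time.*
2. *Let $\kappa_0>1$ and $\alpha\in(0,1)$. For signals of contrast at most $\kappa_0$, achieving the factor $d^{1-\alpha}$ at slack $1$ is NP-hard. This holds even if $\Phi$ is a weighted average with two distinct positive weights.*

The second part contains Theorem 4.1 of Macdonald et al. (2020), now for networks without a single ReLU.

The reason for the threshold is as follows. Up to contrast $1$, a nearly feasible set can be repaired by fixing two more components. Above contrast $1$, fixing a component can add more squared mean to (1) than it removes variance, and a repair can require very many components. We need two lemmas, which are proved in the supplementary material.

**Lemma 4.2.** *For one output, contrast at most $3$ and $\gamma\in(0,1]$, the factor $1$ at slack $1+\gamma$ can be achieved in time polynomial in the input length and $1/\gamma$.*

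**Lemma 4.3.** *If the contrast is at most $1$ and $|S|\le d-2$, there are $i,j\notin S$ with $D(S\cup\{i,j\})\le(1-2/d^2)D(S)$.*

*Proof of Theorem 4.1.* For the first part, apply Lemma 4.2 with $\gamma=1/d^2$. If at most one component is left random, fix it. Otherwise fix the best additional pair, which suffices by Lemma 4.3.

For the second part we reduce from SUBSET-SUM (Karp, 1972). Given integers $s_1,\dots,s_k$ and a target $s$, append $s_{k+1}=\dots=s_{2k}=0$ and put $z_j=ks_j-s$. The instance is solvable if and only if some $k$ of the $z_j$ sum to zero.

We may assume $\kappa_0\le3$. Fix a rational $\xi>0$ such that $c=1/(12\xi^2)$ lies in $(1/\kappa_0,1)$. Then fix a rational $\rho\in(0,\frac12)$ with

$$
(1+\rho)^2\le c\kappa_0,\qquad (1-2\rho)^2>c+\rho .
$$

Let $N$ be a polynomially bounded integer with $N^\alpha\ge3k^2/\rho$. Scale the $z_j$ by a common positive factor to numbers $\delta_j$ with $\sum_j|\delta_j|\le\rho/N$. The network has $d=k(N+2)$ components:

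- There are $2k$ *main* components with weight $1/\xi$ and value $\frac12+\xi(1+\delta_j)$. They have $a_j=1+\delta_j$ and $v_j=c$.
- There are $kN$ *padding* components with weight $1/(\xi N)$ and value $\frac12-\xi$. They have $a_j=-1/N$ and $v_j=c/N^2$.

The contrast is at most $(1+\rho)^2/c\le\kappa_0\le3$, which also shows $\mathbf x\in[0,1]^d$. Set $2\epsilon=ck+ck/N$.

Suppose that $S$ fixes $u$ padding components and leaves a set $J$ of $k+h$ main components random. With $\delta(J)=\sum_{j\in J}\delta_j$, equation (1) becomes

$$
2D(S)-2\epsilon=\Big(h+\delta(J)+\frac uN\Big)^2+ch-\frac{cu}{N^2}. \tag{4}
$$

If the instance is solvable, we can arrange $h=u=\delta(J)=0$, so $R(\epsilon)\le k$. If it is not, then (4) is positive whenever $u\le\rho N$:

- For $h\ne0$ it is at least $((1-2\rho)^2-c)h^2-\rho>0$.
- For $h=0$ and $u\ge1$ it is at least $((1-\rho)^2u^2-cu)/N^2>0$.
- For $h=u=0$ it equals $\delta(J)^2>0$.

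In this case $R(\epsilon)>\rho N$. Since $kd^{1-\alpha}\le3k^2N^{1-\alpha}\le\rho N$, the factor $d^{1-\alpha}$ separates the two cases. Dividing the weights by their sum, and rescaling $\epsilon$, turns $\Phi$ into a weighted average. □

### 4.2. Several Outputs

Lemma 4.2 shows that the hardness for one output depends on meeting the distortion limit precisely. With several outputs, it survives a constant slack and needs only numbers of polynomial magnitude.

**Theorem 4.4.** *Let the components of $\mathcal V$ follow one fixed distribution with rational mean $\mu$ and variance $\sigma^2>0$. Let $\mathbf x=\xi\mathbf 1_d$ for a fixed rational $\xi\ne\mu$, so that $\kappa=(\xi-\mu)^2/\sigma^2$. For every $1\le K<1+\kappa$ there is $\theta>0$ such that, for every $\alpha\in(0,1)$, it is NP-hard to distinguish, given a linear network and $\epsilon$, between*

$$
R(\epsilon)\le d^\alpha\qquad\text{and}\qquad R(K\epsilon)>\theta d .
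$$

*In particular, achieving the factor $d^{1-\alpha}$ at slack $K$ is NP-hard.*

For $\mathbf x=\mathbf 1_d$, this covers every slack below $4$ under $\mathcal U([0,1]^d)$ and every slack below $2$ under $\mathcal U(\{0,1\}^d)$.

We construct vectors for which it is hard to tell whether the mean in (1) can be cancelled almost completely or hardly at all. The starting point is the following problem.

**Definition 4.5.** An instance of LABEL-COVER consists of a bipartite graph $(U\cup U',E)$, a finite alphabet $\Sigma$, and maps $p_e\colon\Sigma\to\Sigma$ for $e\in E$. An assignment of labels $\ell_z\in\Sigma$ to the vertices $z$ *satisfies* the edge $e=(u,u')$ if $p_e(\ell_u)=\ell_{u'}$.

For every $s>0$ there is an alphabet for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most $s|E|$ can (Arora et al., 1998; Raz, 1998). Encoding labels by cancelling vectors goes back to Arora et al. (1997). In the supplementary material we refine this encoding to obtain the exact constants below.

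**Lemma 4.6.** *Let $c,\eta>0$. There is a constant $B$ for which the following is NP-hard. Given rational vectors $\mathbf a_0,\dots,\mathbf a_n$ with $\|\mathbf a_0\|\le B$, and writing*

$$
H(J)=\Big\|\sum_{j\in J}\mathbf a_j-\mathbf a_0\Big\|^2+c\sum_{j\in J}\|\mathbf a_j\|^2\qquad\text{for }J\subseteq[n],
$$

*distinguish $\min_JH(J)\le2c+\eta$ from $\min_JH(J)\ge2(1+c)-\eta$. All numerators and denominators can be taken polynomially bounded in $n$.*

*Proof of Theorem 4.4.* Let $c=1/\kappa$, so that $Kc<1+c$. Choose a rational $\eta>0$, which determines $B$, and then $\theta>0$, such that

$$
\sqrt{2(1+c)-\eta}-2\theta B>\sqrt{2K(c+\eta)} .
$$

Take an instance from Lemma 4.6 and a polynomially bounded $d\ge\max\{2n,\,n^{1/\alpha},\,2cB^2/\eta\}$. Extend $\mathbf a_1,\dots,\mathbf a_n$ by $P=d-n\ge d/2$ padding vectors equal to $-\mathbf a_0/P$. The weights $\mathbf w_i=\mathbf a_i/(\xi-\mu)$ realise these $d$ vectors, with $v_i=c\|\mathbf a_i\|^2$. Set $\epsilon=c+\eta$.

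If $H(J)\le2c+\eta$, then $S=[n]\setminus J$ has $2D(S)=H(J)+c\|\mathbf a_0\|^2/P\le2\epsilon$. Hence $R(\epsilon)\le n\le d^\alpha$.

In the other case, let $|S|\le\theta d$ and $J=[n]\setminus S$. The set $S$ fixes at most $2\theta P$ padding components, which moves the sum in (1) by at most $2\theta B$. The triangle inequality gives

$$
\sqrt{2D(S)}\ge\sqrt{H(J)}-2\theta B>\sqrt{2K\epsilon},
$$

so $R(K\epsilon)>\theta d$. For the last claim, use $\alpha/2$ in place of $\alpha$ and take $d$ large enough that $d^{1-\alpha/2}\le\theta d$. □

## 5. Rounding a Continuous Relaxation

The slack in Theorem 4.4 cannot be increased.

**Theorem 5.1.** *For linear networks with any number of outputs and signals of contrast $\kappa$, a deterministic polynomial time algorithm achieves the factor $1$ at slack $1+\kappa$.*

The algorithm modifies the RDE relaxation of Macdonald et al. (2019). Let $t_i\in[0,1]$ be the degree to which component $i$ is randomised. RDE uses $y_i=(1-t_i)x_i+t_in_i$, which turns $v_i$ into $t_i^2v_i$. This can underestimate the distortion by a factor of $d$: take $\mathbf W$ to be the identity, $\mathbf x=\mathbf 1_d$, uniform noise and $t_i=1/d$, and compare with any set of size $d-1$. We use instead

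$$
y_i=(1-t_i)x_i+t_i\mu_i+\sqrt{t_i}\,(n_i-\mu_i).
$$

Twice the distortion is then the convex function

$$
Q(\mathbf t)=\Big\|\sum_it_i\mathbf a_i\Big\|^2+\sum_it_iv_i,
$$

which equals $2D(S)$ at the indicator vector of $S^c$.

**Lemma 5.2.** *Given $\mathbf t\in[0,1]^d$ with integer sum, one can compute in polynomial time $\mathbf t'\in\{0,1\}^d$ with the same sum and*

$$
Q(\mathbf t')\le Q(\mathbf t)+\sum_it_i\|\mathbf a_i\|^2 .
$$

Independent rounding gives this bound in expectation, but does not preserve the sum. The proof in the supplementary material derandomises the sampling procedure of Brewer (1975) instead. Related approximation ratios for positive semidefinite integer programs, in terms of eigenvalues, are due to Guruswami & Sinop (2011).

*Proof of Theorem 5.1.* For each $0\le k\le d$, minimise $Q$ over $\mathbf t\in[0,1]^d$ with $\sum_it_i=d-k$. Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980). Round the minimiser by Lemma 5.2, and let $S_k$ be the set of zeros of the result. Then $|S_k|=k$, and $\|\mathbf a_i\|^2\le\kappa v_i$ implies

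$$
D(S_k)\le\tfrac12(1+\kappa)Q(\mathbf t)\le(1+\kappa)\min_{|S|=k}D(S).
$$

Return the smallest $S_k$ with $D(S_k)\le(1+\kappa)\epsilon$. The value $k=R(\epsilon)$ qualifies. □

Together, the theorems determine what an efficient relevance map can guarantee.

**Corollary 5.3.** *Consider linear networks with any number of outputs, $\mathcal V=\mathcal U([0,1]^d)$ and a constant $K\ge1$. Suppose an ordering computed in polynomial time is to satisfy $R_\pi(K\epsilon)\le\beta R(\epsilon)$ for all $\epsilon$. For $K<4$, no $\beta=d^{1-\alpha}$ with $\alpha>0$ is achievable unless $\mathsf P=\mathsf{NP}$. For $K\ge4$, the best achievable $\beta$ is $\Theta(\sqrt d)$.*

*Proof.* Distortions can be evaluated by (1), so an ordering yields an algorithm in the sense of Definition 2.1. Theorem 4.4 then gives the first claim. For $K\ge4$, start the ordering with the set of least distortion among the $S_k$ with $k\le\sqrt d$. The proof of Theorem 3.2(1) gives $\beta=\sqrt d$, and Theorem 3.2(2) gives the matching lower bound. □

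## 6. Two Test Cases

Macdonald et al. (2020) recommend testing relevance methods on designed classifiers with known optimal sets. Theorem 3.1 supplies such sets for every linear score on binary inputs. Both examples below use $\mathbf x=\mathbf 1_d$.

### 6.1. Sorting Shapley Values

The $a_i$ are the SHAP values of a linear model (Lundberg & Lee, 2017). They determine the optimal ordering under binary noise, but sorting them does not produce it.

Let $d=2n+1$, with $n$ components of value $a_i=n+1$ and $n+1$ components of value $a_i=-n$. Fixing $p$ positive components changes $2D$ by $(p^2-p)(n+1)^2\ge0$. Fixing one component of each sign changes it by $-2n(n+1)$. At this lower distortion, two components suffice, while sorting by value or by magnitude needs more than $n$.

### 6.2. Changing Only the Noise

Let $n\ge10$. Take one component of weight $5$, then $n$ components of weight $2/n$, and $n^2$ components of weight $-5/n^2$. Under binary noise, the balancing ordering is perfect. Under continuous noise, with random fractions $f,g,h$ in the three groups,

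$$
2D(S)=\big(\tfrac52f+g-\tfrac52h\big)^2+\tfrac{25}{12}f+\omega,\qquad 0\le\omega\le0.06 .
$$

The first component alone achieves $2D\le2.31$. The second group alone achieves $2D\le2.15$.

A set of size at most $n/4$ without the first component has $2D>2.6$. A set of size at most $n^2/100$ with it has $2D>2.17$. Whether or not an ordering places that component among its first $n/4$ entries, it loses a factor of at least $n/100$ at one of the two limits. The same network and signal thus have a perfect map for one uniform distribution and only maps with loss $\Omega(\sqrt d)$ for the other.

## 7. Conclusion

In the continuous setting, hidden layers are needed neither for the inapproximability of the rate-distortion function nor for the worst possible failure of relevance maps. The two obstacles are different. For linear networks under uniform noise, the computational one disappears exactly at slack four. The loss caused by committing to one ordering persists at every constant slack and with unlimited computation.

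These are worst-case statements, and they do not predict the behaviour on natural data. They do show that restricting the architecture cannot, by itself, guarantee a good relevance map for any class of networks that contains the linear ones.

---

# Supplementary Material

## A. Proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* We use the standard rounded dynamic program, as Badics & Boros (1998) do for similar quadratic objectives.

Scale $\mathbf W$ by a power of two so that $1\le2\epsilon\le4$. Let $T^*$ be the complement of an optimal set. By (1), $|\sum_{i\in T^*}a_i|\le2$ and $v_i\le4$ for all $i\in T^*$. We therefore consider only sets $T$ of components with $v_i\le4$. These components have $|a_i|\le4$.

Round each $a_i$ down to a multiple of $\gamma/(5d)$. The rounded sums take $\mathcal O(d^2/\gamma)$ values. Processing the components one at a time, compute for every attainable cardinality and rounded sum a set $T$ that minimises $\sum_{i\in T}v_i$.

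Consider the entry with the cardinality and rounded sum of $T^*$. Its variance term is no larger than that of $T^*$, and its true sum differs by at most $\gamma/5$. Hence

$$
2D(T^c)\le2\epsilon+\frac{4\gamma}5+\frac{\gamma^2}{25}\le2(1+\gamma)\epsilon .
$$

Return the complement of a largest entry with $D(T^c)\le(1+\gamma)\epsilon$. □

*Proof of Lemma 4.3.* Let $T=S^c$ and $n=|T|$, and add a uniformly random pair from $T$ to $S$, giving $S'$. Let $p_1$ be the probability that a given component of $T$ stays random, and $p_2\le p_1$ the probability that two given components do. Then

$$
\mathbb E\,2D(S')=p_2\Big\|\sum_{i\in T}\mathbf a_i\Big\|^2+(p_1-p_2)\sum_{i\in T}\|\mathbf a_i\|^2+p_1\sum_{i\in T}v_i\le(2p_1-p_2)\,2D(S),
$$

because $\|\mathbf a_i\|^2\le v_i$. The number $2p_1-p_2$ is the probability that at least one of two given components stays random. It equals $1-\frac2{n(n-1)}\le1-\frac2{d^2}$. □

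## B. Proof of Lemma 4.6

Fix an integer $q$ with $4(1+c)^2/q^2\le\eta$, and take a LABEL-COVER instance with $s=q^{-8}$ and $M_0$ edges. Replace it by $q^4M_0$ disjoint copies, which preserves the largest satisfiable fraction of edges. The number of edges $M=q^4M_0^2$ is now a square, and all degrees are at most $M/q^4$.

The vectors have a coordinate for each pair $(e,\ell)\in E\times\Sigma$, a coordinate for each edge $e$, and one further coordinate $*$. For every vertex $z$ and label $\ell$, define $\mathbf a_{z,\ell}$ by the following entries, all others being zero.

- For each edge $e$ at $z$, the entry at $(e,p_e(\ell))$ is $1$ if $z\in U$, and the entry at $(e,\ell)$ is $-1$ if $z\in U'$.
- For each edge $e$ at $z$, the entry at $e$ is $1/q$.
- The entry at $*$ is $q\deg(z)/\sqrt M$.

The vector $\mathbf a_0$ has the single nonzero entry $2q\sqrt M$ at $*$. The degree bound gives

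$$
\deg(z)\le\|\mathbf a_{z,\ell}\|^2\le(1+2/q^2)\deg(z). \tag{5}
$$

A set $J$ assigns a list $L_z\subseteq\Sigma$ to every vertex. For $e=(u,u')$ put $n_e=|L_u|+|L_{u'}|$, and let

$$
N=\sum_en_e=\sum_z\deg(z)|L_z|.
$$

Let $\mathbf h_e\in\mathbb Z^\Sigma$ be the restriction of $\sum_{j\in J}\mathbf a_j$ to the coordinates $(e,\cdot)$. Then

$$
H(J)=\sum_e\Big(\|\mathbf h_e\|^2+\frac{n_e^2}{q^2}\Big)+\frac{q^2}M(N-2M)^2+c\sum_{j\in J}\|\mathbf a_j\|^2 .
$$

If a labelling satisfies all edges, use its labels as singleton lists. Then $\mathbf h_e=0$, $n_e=2$ and $N=2M$. By (5),

$$
H(J)\le\Big(2c+\frac{4(1+c)}{q^2}\Big)M\le(2c+\eta)M .
$$

Now suppose that no labelling satisfies more than $sM$ edges, and let $J$ be arbitrary. Call $e=(u,u')$ *deficient* if $\|\mathbf h_e\|^2+n_e^2/q^2<n_e$. A deficient edge has $n_e<q^2$. It also has $p_e(L_u)\cap L_{u'}\ne\emptyset$, since otherwise nothing cancels and $\|\mathbf h_e\|^2\ge\|\mathbf h_e\|_1=n_e$.

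Choose a label independently and uniformly from every nonempty list, and label the other vertices arbitrarily. Each deficient edge is satisfied with probability at least $q^{-4}$. So there are at most $q^4sM=M/q^4$ deficient edges, and each falls short of $n_e$ by less than $q^2$. Using (5) and then minimising over real $N$,

$$
\begin{aligned}
H(J)&\ge(1+c)N-\frac M{q^2}+\frac{q^2}M(N-2M)^2\\
&\ge\Big(2(1+c)-\frac1{q^2}-\frac{(1+c)^2}{4q^2}\Big)M\ \ge\ (2(1+c)-\eta)M .
\end{aligned}
$$

Dividing all vectors by the integer $\sqrt M$ proves the lemma with $B=2q$. □

## C. Proof of Lemma 5.2

Let $F=\{i:0<t_i<1\}$ be the set of fractional entries of $\mathbf t$, and define

$$
P(\mathbf t)=Q(\mathbf t)+\sum_{i\in F}t_i\|\mathbf a_i\|^2 .
$$

It suffices to shrink $F$ repeatedly while preserving the sum of $\mathbf t$ and not increasing $P$.

If $F\ne\emptyset$, then $n=\sum_{i\in F}t_i$ is a positive integer. For $i\in F$, obtain $\mathbf t^{(i)}$ by setting $t_i$ to $1$ and multiplying the other entries in $F$ by $(n-1)/(n-t_i)\in[0,1)$. This preserves the sum and shrinks $F$. A direct calculation gives

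$$
\mathbf t^{(i)}-\mathbf t=\theta_i\Big(\mathbf e_i-\frac1n\sum_{j\in F}t_j\mathbf e_j\Big),\qquad\theta_i=\frac{n(1-t_i)}{n-t_i}\in(0,1].
$$

Choose $i\in F$ with probability $p_i=t_i/(Z\theta_i)$, where $Z$ is the normalising constant. Then $\mathbb E\,\mathbf t^{(i)}=\mathbf t$. With the weighted mean $\bar{\mathbf a}=\frac1n\sum_{j\in F}t_j\mathbf a_j$, we get

$$
\begin{aligned}
\mathbb E\,Q(\mathbf t^{(i)})-Q(\mathbf t)&=\sum_{i\in F}p_i\theta_i^2\|\mathbf a_i-\bar{\mathbf a}\|^2\le\frac1Z\sum_{i\in F}t_i\|\mathbf a_i-\bar{\mathbf a}\|^2\\
&\le\frac1Z\sum_{i\in F}t_i\|\mathbf a_i\|^2\le\sum_{i\in F}p_i\|\mathbf a_i\|^2 .
\end{aligned}
$$

The second term of $P(\mathbf t^{(i)})$ equals $\sum_{j\in F}t^{(i)}_j\|\mathbf a_j\|^2-\|\mathbf a_i\|^2$. In expectation it has therefore dropped by exactly $\sum_{i\in F}p_i\|\mathbf a_i\|^2$. Thus $P(\mathbf t^{(i)})\le P(\mathbf t)$ for some $i$, which we find by trying all candidates.

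There are at most $d$ steps. At every step, the fractional entries equal their original values times one common factor, namely the current $n$ divided by the sum of those original values. All numbers consequently have polynomial length. □

## D. Correlated Reference Distributions

For dependent noise the threshold takes a spectral form, and it is sharp already for one output. Let $\boldsymbol\Gamma=\mathbb E[(\mathbf x-\mathbf n)(\mathbf x-\mathbf n)^\top]$ be part of the input.

**Proposition D.1.** *Fix a rational $\Lambda>1$ and consider linear networks on instances where $\boldsymbol\Gamma-\operatorname{diag}(\boldsymbol\Gamma)/\Lambda$ is positive semidefinite. The factor $1$ at slack $\Lambda$ is achievable in polynomial time. For $1\le K<\Lambda$ and $\alpha\in(0,1)$, the factor $d^{1-\alpha}$ at slack $K$ is NP-hard, even for $\Phi(\mathbf y)=\frac1d\sum_iy_i$ and $\mathbf x=\frac12\mathbf 1_d$.*

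*Proof.* Write $\odot$ for the entrywise product. If $\mathbf t$ is the indicator vector of $S^c$, then $2D(S)=\mathbf t^\top(\boldsymbol\Gamma\odot\mathbf W^\top\mathbf W)\mathbf t$. By the Schur product theorem,

$$
\mathbf G=(\boldsymbol\Gamma-\operatorname{diag}(\boldsymbol\Gamma)/\Lambda)\odot\mathbf W^\top\mathbf W
$$

is the Gram matrix of some vectors $\mathbf a_i$. With $v_i=\Gamma_{ii}\|\mathbf w_i\|^2/\Lambda$, equation (1) holds and $\|\mathbf a_i\|^2=(\Lambda-1)v_i$. The algorithm of Section 5 uses only $\mathbf G$ and the $v_i$, which proves the first claim.

For the second, take the $\mathbf a_i$ and $v_i$ from the proof of Theorem 4.4 with $c=1/(\Lambda-1)$, and let $\mathbf G$ be the Gram matrix of the $\mathbf a_i$. Let $\mathbf s,\mathbf s'$ consist of independent uniform signs, and set

$$
n_i=\tfrac12+\tau\big(\langle\mathbf a_i,\mathbf s\rangle+\sqrt{v_i}\,s_i'\big),
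$$

where the rational $\tau>0$ is small enough that $\mathbf n\in[0,1]^d$. Then $\boldsymbol\Gamma=\tau^2(\mathbf G+\operatorname{diag}(v_1,\dots,v_d))$ is rational, and $\boldsymbol\Gamma-\operatorname{diag}(\boldsymbol\Gamma)/\Lambda=\tau^2\mathbf G$ is positive semidefinite. The distortion of the average is $\tau^2/d^2$ times the distortion in that proof, so the same gap applies. □
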